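# A Size–Strength Trade-off for Mixed Integer Translations of Answer Set Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Level rankings translate a normal logic program into a mixed integer program of linear size, avoiding its exponentially many loop formulas. We determine how much of the strength of the loop formulas a compact translation can retain in its linear relaxation. There is a constant $C$ such that, for large $n$ and every $S\ge n$ with $(\log S)^C\le n$, some program of length at most $n$ has the following property: the relaxation of every translation with at most $S$ inequalities misses a loop inequality by a factor of at least $2^{n/(\log S)^C}$. The bound is unconditional and permits arbitrary auxiliary variables and real coefficients. A factor of $2^{n\log n}$ is always attainable in polynomial size, so the worst-case exponent for polynomial-size translations is $n$ up to polylogarithmic factors. The hard programs have at most two recursive atoms per rule body. With at most one, quadratic size suffices for full strength.

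## Introduction

In answer set programming (ASP), the solutions of a problem are described as the answer sets of a logic program. One way to compute them is to pass the program to a solver for mixed integer programming (MIP). Liu, Janhunen, and Niemelä (2012) showed that linearly many constraints suffice for this purpose, and reported good performance on optimization problems. Their translation excludes circular derivations by means of level rankings. The alternative is to use the loop formulas of Lin and Zhao (2004), of which there may be exponentially many.

A MIP solver obtains its bounds from the linear relaxation, and there the two approaches differ: ranking constraints admit fractional points that loop formulas exclude. In network design, such a conflict between size and strength can be resolved, because flow variables express exponentially many cut inequalities in polynomial size. It is natural to ask whether some choice of auxiliary variables does the same for logic programs, at least approximately. The lower bound of Lifschitz and Razborov (2006) does not answer this question, since it forbids auxiliary variables.

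We answer it for normal programs. The *gap* of a translation is the factor by which its relaxation may violate the linear form of a loop formula. For programs of length at most $n$, with $n$ large, we prove the following.

1. For every size bound $S\ge n$ with $(\log S)^C\le n$, some program forces a gap of at least $2^{n/(\log S)^C}$. Here $C$ is an absolute constant. The same bound holds for the integrality gap of a minimize statement, if the translation does not depend on that statement.
2. For every $t\ge1$, every program has a translation of size $n^{O(t)}$ and gap at most $n^{\lceil n/t\rceil}$.
3. Two recursive atoms per body suffice for the lower bound. Programs with at most one have translations of size $O(n^2)$ and gap $1$.

Thus the best worst-case gap of a polynomial-size translation is $2^{n^{1\pm o(1)}}$, and implying all loop inequalities can require size $2^{n^{\Omega(1)}}$.

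The lower bound builds on a stage-by-stage argument of Göös et al. (2022) for Sherali–Adams proofs and on signed-weight techniques of Sheshadri (2026). Its main new step is an amplification that works for arbitrary linear programs. The hard program is a chain of blocks of size polylogarithmic in $S$, and we show that each block doubles the gap, even though auxiliary variables may link all blocks.

We begin with definitions and the two upper bounds. We then construct the hard programs and state the main theorem, whose proof occupies the following three sections. A discussion of related work closes the paper.

## Preliminaries

Logarithms are binary, and $[m]=\{1,\dots,m\}$.

### Normal Programs and Loops

A *normal program* $P$ is a finite set of rules
$$a\leftarrow b_1,\dots,b_p,\ \mathrm{not}\ c_1,\dots,\mathrm{not}\ c_q .$$
For such a rule $r$, let $H(r)=a$ and $B^+(r)=\{b_1,\dots,b_p\}$. A set $M$ of atoms is an *answer set* if it is the least model of the rules $H(r)\leftarrow B^+(r)$ whose negated atoms all lie outside $M$. Integrity constraints are the usual shorthand. The *length* of $P$ is its number of atom occurrences.

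The *dependency graph* has an edge from $H(r)$ to each atom of $B^+(r)$. An atom of $B^+(r)$ is *recursive* in $r$ if it lies in the strongly connected component of $H(r)$. A *loop* is a set $L$ of atoms inducing a strongly connected subgraph with at least one edge. Its *external supports* are
$$\mathrm{ES}(L)=\{r\in P\mid H(r)\in L,\ B^+(r)\cap L=\emptyset\}.$$
Let $bd^r$ denote the truth value of the body of $r$. Every answer set satisfies the loop formulas (Lin and Zhao 2004), whose linear forms are the *loop inequalities*
$$a\le\sum_{r\in \mathrm{ES}(L)}bd^r\qquad(a\in L).\tag{1}$$

### Formulations and Their Gaps

**Definition 1.** A *formulation* of $P$ is a system of linear inequalities with real coefficients, in which some variables are declared integer. Its variables include the atoms of $P$ and the variables $bd^r$. Every answer set, together with the truth values of the bodies, must extend to a solution. A formulation is a *translation* if, conversely, every solution describes an answer set. Its *size* is the number of inequalities, including bounds and counting equations twice. Its *relaxation* is obtained by dropping integrality.

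**Definition 2.** The *gap* of a formulation is the least $K\ge1$ such that its relaxation implies $a\le K\sum_{r\in\mathrm{ES}(L)}bd^r$ for all loops $L$ and all $a\in L$. It is infinite if there is no such $K$.

Let $\tau(P)$ be the linear-size translation of Liu, Janhunen, and Niemelä (2012).

**Example 1.** Let $P$ consist of $a\leftarrow b$ and $b\leftarrow a$. The loop $\{a,b\}$ has no external support, so (1) gives $a\le0$. The relaxation of $\tau(P)$ is satisfied by giving both atoms the same rank and every binary variable the value $1/2$. Its gap is therefore infinite. □

## Translating Loop Formulas

Both constructions in this section add constraints to $\tau(P)$. The first is the classical flow formulation of cut inequalities (Wong 1984).

**Theorem 1.** *A normal program of length $n$ with at most one recursive atom per rule has a translation of size $O(n^2)$ and gap $1$.*

*Proof.* For an atom $a$, form a network on its component and a new source. Each rule $r$ with head in the component gives an arc of capacity $bd^r$ into $H(r)$. The arc starts at the recursive atom of $r$, or at the source if there is none. Require a flow of value $a$ from the source to $a$.

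If $a$ belongs to an answer set, its derivation supplies a path for this flow. The arcs entering a loop $L\ni a$ are exactly those of $\mathrm{ES}(L)$, so the flow constraints imply (1). □

For general programs we use a result of Fiorini, Huynh, and Weltge (2021, Theorem 4). Given a monotone formula over variables $z_i$, there is a linear system with auxiliary variables, of size polynomial in the formula, with two properties. It admits every model of the formula, and it implies every inequality $\sum_{i\in I}z_i\ge1$ that is valid for all models.

**Theorem 2.** *For every integer $t\ge1$, a normal program of length $n\ge2$ has a translation of size $n^{O(t)}$ and gap at most $n^{\lceil n/t\rceil}$.*

*Proof.* Introduce variables $e_{a,i}$ for $0\le i\le\lceil n/t\rceil$. Their intended meaning is that $a$ is derivable in $it$ steps by rules with true bodies, counting only recursive atoms as premises. Require $e_{a,0}=0$ and $a\le e_{a,\lceil n/t\rceil}$. For each $i\ge1$, define
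$$\psi_{a,0}=e_{a,i-1},\qquad \psi_{a,j}=\bigvee_{H(r)=a}\Big(bd^r\wedge\bigwedge_{b\text{ recursive in }r}\psi_{b,j-1}\Big).$$
The formula $\neg e_{a,i}\vee\psi_{a,t}$ has size $n^{O(t)}$ and holds under the intended values. It is monotone if $1-e_{a,i}$ is treated as a variable. Add its linear system.

Let $L\ni a$ be a loop and put $\sigma=\sum_{r\in\mathrm{ES}(L)}bd^r$. If $\sigma=0$ and $e_{b,i-1}=0$ for all $b\in L$, then every $\psi_{b,j}$ with $b\in L$ is false. Hence the system implies $e_{a,i}\le\sigma+\sum_{b\in L}e_{b,i-1}$. Induction gives $e_{a,i}\le n^i\sigma$. □

## Encoding Grids as Programs

Let $n$ be sufficiently large and let $S\ge n$ be an integer. Fix the parameters
$$k=\lceil\log S\rceil,\quad d=2000k,\quad w=21d,\quad N=w^2d^2(d+2),\quad m=N^{4000},\quad h=\Big\lfloor\frac{n}{20Nm^3}\Big\rfloor .$$
Note that $m^k=N^{2d}$ and that $m$ is polynomial in $k$. Choose an absolute constant $C$ with $20Nm^3\le(\log S)^{C-2}$, and assume that $(\log S)^C\le n$.

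### Grids

A *grid* consists of *cells* $(i,c)$, where $i$ is a row and $c\in[w]$ is a *lane*. Each cell contains $w$ *nodes* $(i,c,s)$ with $s\in[w]$. The *premises* of node $(i,c,s)$ are $(i,c,s+1)$ and $(i+1,s,1)$, as far as these exist. The premise relation is acyclic.

Let $z$ assign a bit to each node. A node is *violated* if it has value $1$ and all its premises have value $0$. Let $\mathrm{viol}(z)$ count the violated nodes, and put
$$\mathrm{cost}(z)=\mathrm{viol}(z)+1-z_{(1,1,1)} .$$

A *pointer assignment* gives each cell a value in $\{0,\dots,w\}$. A cell of value $0$ is *inactive*. A cell $(i,c)$ of value $c'>0$ is *active* and *points to* lane $c'$, with *target* $(i+1,c')$. We identify a pointer assignment with the bit vector in which $z_{(i,c,s)}=1$ iff cell $(i,c)$ has value at least $s$. A cell then contains a violated node iff it is active and its target is inactive or does not exist. In that case it contains exactly one.

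A *passage from $c$ to $c'$* is a pointer assignment such that cell $(1,c)$ is active, every active cell above the last row has an active target, and every active cell of the last row points to $c'$.

A *block* is a grid with $d^2(d+2)$ rows, and hence with $N$ nodes. Put
$$X=[m]^N,\qquad Y=(\{0,1\}^m)^N.$$
An element $x\in X$ gives an index $x_v$ to each node $v$ of a block, and $y\in Y$ gives it a table $y_v$. We write $y(x)$ for the vector of bits $y_v(x_v)$. The same notation applies to several blocks and to partial assignments of indices.

### The Program

Take a grid made of $h$ consecutive blocks. The program $P_{n,S}$ has a goal atom $g$ and atoms $p(v,j)$ for each node $v$ and each $j\in[m]$. We call these the *main atoms*. Its rules are as follows.

1. For each node $v$ and all indices $j,j',j''$, include $p(v,j)\leftarrow p(v',j'),p(v'',j'')$, where $v'$ and $v''$ are the premises of $v$. Missing premises are omitted.
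2. For each main atom $b$, include $g\leftarrow b$ and $b\leftarrow g$.
3. Add a new atom $on_r$ to the body of each rule $r$ above, and include $on_r\leftarrow\mathrm{not}\ \mathit{off}_r$ and $\mathit{off}_r\leftarrow\mathrm{not}\ on_r$.
4. Include the constraint $\leftarrow\mathrm{not}\ g$.

The length is at most $20hNm^3\le n$, and each rule has at most two recursive atoms. By item 2, every set of main atoms containing $g$ is a loop.

Each $x\in X^h$ determines an answer set $M_x$. For every node $v$, switch on the rule that derives $p(v,x_v)$ from the atoms $p(v',x_{v'})$ of its premises. Also switch on $g\leftarrow p(v,x_v)$ for $v=(1,1,1)$, and switch off all other rules.

Each $y\in Y^h$ determines a loop $L_y=\{g\}\cup\{p(v,j)\mid y_v(j)=1\}$. In $M_x$ we have
$$\sum_{r\in\mathrm{ES}(L_y)}bd^r=\sum_{r\in\mathrm{ES}(L_y)}on_r=\mathrm{cost}(y(x)).\tag{2}$$

**Theorem 3.** *Let $n$ be sufficiently large, let $S\ge n$ satisfy $(\log S)^C\le n$, and put $K=2^{n/(\log S)^C}$. Every formulation of $P_{n,S}$ of size at most $S$ has the following properties.*

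*(i) Its gap is at least $K$.*

*(ii) Some sum of atoms is at least $1$ in every answer set, but its minimum over the relaxation is at most $1/K$.*

The theorem follows from the next proposition, which is proved in the following three sections.

**Proposition 1.** *Let $u_t$ and $v_t$ be nonnegative functions with $u_0=1$ and $v_0\ge\varepsilon>0$. If*
$$\mathrm{cost}(y(x))=\sum_{t=0}^{S}u_t(x)v_t(y)\quad\text{for all }x\in X^h,\ y\in Y^h,\tag{3}$$
*then $\varepsilon\le n2^{-h}$.*

*Proof of Theorem 3.* Extend each $M_x$ to a solution, and let $u_t(x)$ be its slack in the $t$-th inequality.

Suppose that the gap is a finite number $1/\varepsilon$. For each $y$, the function $\sum_{r\in\mathrm{ES}(L_y)}bd^r-\varepsilon g$ is nonnegative on the relaxation. By Farkas' lemma, it is a nonnegative combination of the slacks plus a nonnegative constant. Evaluating at the chosen solutions and using (2) gives (3).

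The same argument gives (3) if all sums $\sum_{r\in\mathrm{ES}(L_y)}on_r$ are at least $\varepsilon>0$ on the relaxation. By (1), these sums are at least $1$ in every answer set.

Finally, $h\ge(\log S)^2\log K-1\ge\log K+\log n$. In both cases Proposition 1 gives $\varepsilon\le1/K$. □

Part (ii) does not use the variables $bd^r$, so it also covers translations that lack them. Taking $S=\lfloor n^{\log n}\rfloor$ and $S=\lfloor2^{n^{1/(2C)}}\rfloor$ gives two special cases.

**Corollary 1.** *For all large $n$, there is a normal program of length at most $n$ whose formulations of size at most $n^{\log n}$ all have gap at least $2^{n/(\log n)^{2C}}$. There is another whose formulations of size at most $2^{n^{1/(2C)}}$ all have gap at least $2^{\sqrt n}$.*

## Constructing a Signed Measure

This section and the next concern a single block. We construct a signed measure that looks, on any $d$ bits, almost like a probability distribution with an active entry cell and no violated node.

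We identify a conjunction of literals with its indicator function, and write $\Lambda(f)$ for the integral of $f$ under a signed measure $\Lambda$. A conjunction $\alpha$ of at most $d/2$ literals is *null* if $\Lambda(\alpha f)=0$ for every function $f$ of at most $d/2$ bits.

**Lemma 1.** *Let $c$ be a lane, and declare at most $k$ other lanes closed. There is a signed measure $\Lambda$ on $\{0,1\}^N$ of total weight $1$ with the following properties.*

*(a) All bits in closed lanes are $0$ throughout its support.*

*(b) $\Lambda(\alpha)\ge-m^{-d}$ for every conjunction $\alpha$ of at most $d$ literals.*

*(c) The conjunction $z_{(1,c,1)}=0$ is null, and so is "$v$ is violated" for every node $v$.*

*(d) If $\alpha$ has at most $d/2$ literals and is not null, then for at least $k+1$ lanes $c'$, some passage from $c$ to $c'$ satisfies $\alpha$.*

*Proof.* We keep the closed lanes inactive and work in the $q\ge20d$ open lanes. This ensures (a).

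*Two measures on bits.* For $b\in\{d,-q\}$ and $i+j\le q-1$, put
$$\pi_b(j,i)=\frac{j!\,b}{(b+i)(b+i+1)\cdots(b+i+j)} .$$
We have $\pi_b(0,0)=1$ and $\pi_b(j,i)=\pi_b(j+1,i)+\pi_b(j,i+1)$. Hence $\pi_b$ defines a signed measure on $q-1$ bits, in which prescribing $j$ ones and $i$ zeros has weight $\pi_b(j,i)$. The measure $\pi_d$ is a probability distribution, namely a Pólya urn.

For $\pi_{-q}$ we have $\pi_{-q}(0,i)=q/(q-i)\ge1$. If $j\ge1$ and $i+j\le d$, then
$$\frac{|\pi_{-q}(j,i)|}{\pi_d(j,i)}\le\frac{2q}{q-d}\Big(\frac{2d}{q-d}\Big)^j\le\frac14 .\tag{4}$$
Let $A$ be one plus the number of ones. Multiplying $A$ by a multilinear monomial of degree $j\le d$ and integrating gives
$$(j+1)\pi_{-q}(j,0)+(q-1-j)\pi_{-q}(j+1,0)=0.$$
Therefore
$$\pi_{-q}(Af)=0\quad\text{for all polynomials }f\text{ of degree at most }d.\tag{5}$$

*Stages.* Divide the block into $d^2$ *stages* of $d+2$ rows. Given its entry lane, a stage is filled as follows.

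1. In the first row, the entry cell is active. The activity bits of the other $q-1$ cells are weighted by $\pi_b$.
2. For each of the first $d+1$ rows, choose an independent uniform permutation of the open lanes. Active cells point according to it, and exactly their targets are active in the next row.
3. Choose an independent uniform open *exit lane*. All active cells of the last row point to it.

The first stage has entry lane $c$. Each later stage has the preceding exit lane as its entry lane. Let $\Lambda_s$ be the measure in which the stages before $s$ use $\pi_d$, stage $s$ uses $\pi_{-q}$, and all later stages are inactive. Define
$$\Lambda=\frac1{1-2^{-d^2}}\sum_{s=1}^{d^2}2^{-s}\Lambda_s .$$

*Cancellation.* A *pattern* prescribes the values of at most $d$ cells. We claim that $\Lambda_s(\beta)=0$ whenever a pattern $\beta$ has an active cell in the last row of stage $s$.

One of the first $d+1$ rows of that stage is untouched by $\beta$. Fix all choices except the permutation of this row and the activity bits of stage $s$. Unless $\beta$ is now impossible, its part above this row is a conjunction of activity bits. Its part below requires $j\ge1$ given cells of the next row to be active and $i$ others to be inactive. The active cells of that row form a uniform set of size $A$, so this requirement has probability
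$$(A)_j\,(q-A)_i\,/\,(q)_{i+j},$$
where $(\cdot)_j$ is the falling factorial. This polynomial is divisible by $A$, and the claim follows from (5).

Call a pattern *faulty* if it makes $(1,c)$ inactive, makes an active cell's target inactive, or has an active cell in the last row of the block. A faulty pattern that occurs in the support of $\Lambda_s$ must have an active cell in the last row of stage $s$. Thus all faulty patterns have weight $0$.

*Proof of (b).* Suppose that $\Lambda_s(\beta)<0$. Once all choices except the activity bits of stage $s$ are fixed, $\beta$ has weight $0$ or $\pi_{-q}(j,i)$ with $i+j\le d$. A negative weight requires $j\ge1$. So $s$ is the last stage in which $\beta$ has an active cell, and in particular $s$ is unique.

Let $p$ be the probability of the part of $\beta$ in the first $s$ stages when all of them use $\pi_d$. By (4), $\Lambda_s(\beta)\ge-p/4$. By the claim, $\beta$ has no active cell in the last row of stage $s$, so this event is independent of the exit lane of stage $s$.

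If $s<d^2$, the path from the uniform entry of stage $s+1$ avoids the cells of $\beta$ with probability at least $1-d/q\ge1/2$. When it does, making these cells inactive has weight $\pi_{-q}(0,i)\ge1$. Otherwise it has weight $0$. Hence $\Lambda_{s+1}(\beta)\ge p/2$, and
$$2^{-s}\Lambda_s(\beta)+2^{-s-1}\Lambda_{s+1}(\beta)\ge0.$$
Only the last stage is left uncompensated, so $\Lambda(\beta)\ge-2^{-d^2}$ for every pattern.

On pointer assignments, a conjunction of at most $d$ literals is a disjoint union of at most $(w+1)^d$ patterns. Since $(w+1)m\le2^d$ for large $n$, (b) follows.

*Proof of (c) and (d).* Let $\alpha$ and $f$ each involve at most $d/2$ bits. On pointer assignments, $\alpha f$ is a linear combination of patterns that prescribe all cells mentioned by $\alpha$ and imply $\alpha$. For the conjunctions in (c), all these patterns are faulty. This proves (c).

If $\alpha$ is not null, it is implied by a pattern $\beta$ that is not faulty. At least $w-d\ge k+1$ lanes $c'$ contain no cell of $\beta$. For any such lane, make every cell outside $\beta$ active and let it point to $c'$. The result is a passage from $c$ to $c'$ that satisfies $\alpha$. □

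## Lifting the Measure

We now transfer $\Lambda$ from bit vectors to the index vectors in $X$. The three lemmas of this section adapt tools of Sheshadri (2026), which in turn use the decomposition into dense sets familiar from lifting theorems (Göös et al. 2016). We prove the versions that we need.

Expectations over $X$ and $Y$ are uniform, and the *density* of $U\subseteq X$ is $|U|/|X|$. A nonempty set $Z\subseteq X$ is a *piece with core* $\xi\in[m]^I$ if two conditions hold:

- every member of $Z$ extends $\xi$;
- for every set $T$ of nodes disjoint from $I$, each assignment in $[m]^T$ is extended by at most an $m^{-|T|/2}$ fraction of $Z$.

It is a *$j$-piece* if, in addition, $|I|\le j$ and its density is at least $m^{-j}$.

**Lemma 2.** *Let $U\subseteq X$ and $j\ge1$.*

*(a) If $U$ has density at least $m^{-j/2}$, then it contains a $j$-piece.*

*(b) For every $f:U\to\mathbb R$, there is a family of at most $m^{2j}$ $j$-pieces in $U$ that covers all of $U$ except a set of density less than $m^{-j/2}$. Here $Z$ covers $x$ if $x$ extends the core of $Z$ and $f(x)\le\min_Zf$.*

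*Proof.* (a) Choose a maximal partial assignment $\xi\in[m]^I$ that is extended by at least an $m^{-|I|/2}$ fraction of $U$. By maximality, its extensions in $U$ form a piece. The density of this piece lies between $m^{-j/2-|I|/2}$ and $m^{-|I|}$. Hence $|I|\le j$, and the density is at least $m^{-j}$.

(b) For each core of a $j$-piece in $U$, choose such a piece with the largest minimum of $f$. There are at most $(Nm+1)^j\le m^{2j}$ cores. If the uncovered set had density at least $m^{-j/2}$, it would contain a $j$-piece. A point minimizing $f$ on that piece would then be covered, a contradiction. □

Fix a measure $\Lambda$ from Lemma 1. With $\chi_T(z)=\prod_{v\in T}(-1)^{z_v}$, define
$$D=\sum_{|T|\le d}\Lambda(\chi_T)\chi_T,\qquad W_y(f)=\mathbb E_x\big[D(y(x))f(x)\big].$$
For uniform $z$, we have $\mathbb E_z[D\varphi]=\Lambda(\varphi)$ whenever $\varphi$ depends on at most $d$ bits. Lemma 1(b) gives $|\Lambda(\chi_T)|\le2$ for $|T|\le d$, so $|D|\le2(N+1)^d\le m^k$.

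**Lemma 3.** *Let $Z$ be a piece with core $\xi\in[m]^I$, where $|I|\le d/2$. All but an $m^{-d}$ fraction of the $y\in Y$ are* regular *for $Z$, meaning that the conjunction $\alpha=y(\xi)$ satisfies:*

*(a) every $z$ satisfying $\alpha$ equals $y(x)$ for some $x\in Z$;*

*(b) $\mathbb E_{x\in Z}D(y(x))\ge2^{|I|-1}\Lambda(\alpha)-m^{-120k}$.*

*Moreover, every function $f:X\to[0,1]$ satisfies*
$$\mathbb E_y\max\{0,-W_y(f)\}\le m^{-100k}.\tag{6}$$

*Proof.* For nonempty $T$ disjoint from $I$, put $b_T(y)=\mathbb E_{x\in Z}\chi_T(y(x))$. This is a multilinear polynomial of degree $|T|$ in the independent signs $(-1)^{y_v(j)}$. Its coefficients are the probabilities of the values of $x_T$, so $\|b_T\|_2\le m^{-|T|/4}$.

The hypercontractive inequality states that $\|b\|_p\le(p-1)^{\deg(b)/2}\|b\|_2$ for $p\ge2$ (O'Donnell 2014, Theorem 9.21). Taking $p=10d$, we obtain
$$\Big\|\sum_Tm^{|T|/8}|b_T|\Big\|_p\le\sum_{j\ge1}\big(N\sqrt p\,m^{-1/8}\big)^j\le m^{-1/10}.$$
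By Markov's inequality, $\sum_Tm^{|T|/8}|b_T|\le1$ for all but an $m^{-d}$ fraction of the $y$. For these $y$,
$$\sum_T|b_T|\le\tfrac12,\qquad\sum_{|T|>d/2}|b_T|\le m^{-d/16}.$$

For uniform $x\in Z$, the distribution of $y(x)$ has density $2^{|I|}\alpha\,(1+\sum_Tb_T\chi_T)$ with respect to the uniform distribution. This is positive wherever $\alpha$ holds, which proves (a).

If $|T|\le d/2$, Lemma 1(b) gives $|\mathbb E_z[D\alpha\chi_T]|\le\Lambda(\alpha)+2^dm^{-d}$. For larger $T$ we use $|D|\le m^k$. Thus
$$\mathbb E_{x\in Z}D(y(x))\ge2^{|I|}\big(\Lambda(\alpha)/2-2^dm^{-d}-m^{k-d/16}\big).$$
Since $2^d\le m^k$ and $d/16=125k$, (b) follows.

By convexity, it suffices to prove (6) for the indicator of a set. Using Lemma 2(a) repeatedly, partition the set into $(d/2)$-pieces and a remainder of density less than $m^{-d/4}$. On a piece, the mean of $D(y(x))$ is at least $-m^{-119k}$ if $y$ is regular, and at least $-m^k$ otherwise. The left side of (6) is therefore at most $m^{-119k}+m^{k-d}+m^{k-d/4}\le m^{-100k}$. □

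The next lemma places no bound on the individual summands of $F$. This is essential, since they may be exponentially larger than their sum.

**Lemma 4.** *Let $F(x,y)=\sum_{j=1}^Rf_j(x)g_j(y)\alpha_j(y(x))$, where the $f_j$ and $g_j$ are real functions and the $\alpha_j$ are null. If $R\le m^{50k}$ and $|F|\le m^k$, then*
$$\big|\mathbb E_{x,y}[D(y(x))F(x,y)]\big|\le m^{-100k}.$$

*Proof.* Let $\chi$ be the character $\chi_T$ for the set of all $N$ nodes. Since $\alpha_j$ is null, $D\alpha_j$ has no Fourier coefficient of degree at most $d/2$. Every character occurring in $\chi D\alpha_j$ therefore omits more than $d/2$ nodes.

The functions on $X$ that ignore more than $d/2$ coordinates span a space of dimension at most
$$\sum_{i>d/2}N^im^{N-i}\le m^N(N/m)^{d/2}.$$
Hence all functions $G_y(x)=\chi(y(x))D(y(x))F(x,y)$ lie in a space $V$ that does not depend on $y$ and has dimension at most $Rm^N(N/m)^{d/2}$.

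Use the inner product $\langle f,f'\rangle=\mathbb E_x[ff']$, and put $\phi_y(x)=\chi(y(x))$. For $x\ne x'$ we have $\mathbb E_y[\phi_y(x)\phi_y(x')]=0$. Thus $\mathbb E_y\langle\phi_y,f\rangle^2=m^{-N}$ for every unit vector $f$, and the projection of $\phi_y$ onto $V$ has expected squared norm $m^{-N}\dim V$.

The expectation in the lemma equals $\mathbb E_y\langle\phi_y,G_y\rangle$, and $|G_y|\le m^{2k}$. By the Cauchy–Schwarz inequality, its absolute value is at most
$$\sqrt R\,(N/m)^{d/4}m^{2k}\le m^{27k}(N/m)^{500k}\le m^{-100k}.\qquad\square$$

## Amplifying the Gap

We first treat one block. A constant term $\theta$ in a nonnegative representation of its cost forces a single term to reach $2\theta$ on passages to many different lanes.

**Lemma 5.** *Let $Z$ be a $k$-piece with core $\xi$, and let $c$ be a lane containing no node of the core. Fix a real function $a$ and nonnegative functions $u_0,\dots,u_S$ on $Z$. For all but an $m^{-6k}$ fraction of the $y\in Y$, the following holds.*

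*Suppose that $y(\xi)$ is all zero, and that numbers $\theta>0$ and $v_t\ge0$ satisfy*
$$\mathrm{viol}(y(x))+a(x)\big(1-y(x)_{(1,c,1)}\big)=\theta+\sum_tu_t(x)v_t\quad\text{for all }x\in Z.\tag{7}$$
*Then there are an index $t$ and a set $\Gamma$ of $k+1$ lanes such that, for each $c'\in\Gamma$, some $x\in Z$ has $u_t(x)v_t\ge2\theta$ and makes $y(x)$ a passage from $c$ to $c'$.*

*Proof.* Take $\Lambda$ from Lemma 1, closing the lanes of the core. Apply Lemma 2(b) to each $u_t$ on $Z$, with $j=20k$. This gives at most $m^{41k}$ pairs $(t,Z')$ of an index and a piece. The union $J$ of the uncovered sets has density at most $m^{-9k}$.

For each $t$, assign every $x\in Z\setminus J$ to one piece $Z'$ covering it. Let $u_{t,Z'}$ agree with $u_t$ on the points assigned to $Z'$ and vanish elsewhere on $X$. Then
$$\max u_{t,Z'}\le\min_{Z'}u_t.\tag{8}$$
None of these choices depends on $y$.

Let $Y^*$ consist of the $y$ for which the assertion fails and which are regular for $Z$ and for all the pieces $Z'$. For each $y\in Y^*$, fix numbers $\theta(y)$ and $v_t(y)$ witnessing the failure. Call $(t,Z')$ *live* for $y$ if the core $\xi'$ of $Z'$ gives a conjunction $y(\xi')$ that is not null.

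For a live pair, Lemmas 1(d) and 3(a) provide points of $Z'$ that give passages from $c$ to $k+1$ different lanes. Since the assertion fails, (8) implies
$$v_t(y)\max u_{t,Z'}<2\theta(y).\tag{9}$$

For $x\in Z\setminus J$ and $y\in Y^*$, define
$$F(x,y)=1+\sum_{(t,Z')\text{ live}}\frac{u_{t,Z'}(x)v_t(y)}{\theta(y)},$$
and let $F=0$ elsewhere. By (9), $0\le F\le1+2(S+1)\le m^k$. We estimate $\mathbb E_{x,y}[D(y(x))F(x,y)]$ in two ways.

*Upper bound.* On $(Z\setminus J)\times Y^*$, the function $\theta F$ equals the left side of (7) minus the terms $u_{t,Z'}(x)v_t(y)$ that are not live. By Lemma 1(c), the left side contributes $N+1$ summands of the form required in Lemma 4.

On the support of $u_{t,Z'}$, the vector $y(x)$ extends $y(\xi')$. The term subtracted for $(t,Z')$ is therefore
$$\sum_\alpha u_{t,Z'}(x)v_t(y)\alpha(y(x)),$$
where $\alpha$ ranges over the at most $2^{20k}$ null assignments to the nodes of $\xi'$. Division by $\theta(y)$ and restriction to $(Z\setminus J)\times Y^*$ preserve this form. There are at most $N+1+2^{20k}m^{41k}\le m^{50k}$ summands, so Lemma 4 bounds the expectation by $m^{-100k}$.

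*Lower bound.* For $y\in Y^*$, Lemma 1(a) gives $\Lambda(y(\xi))=1$. By Lemma 3(b), $W_y(1_Z)\ge m^{-k}/4$. Removing $J$ changes this by at most $m^{-8k}$.

By (9), each nonzero live term of $F$ is the fixed function $u_{t,Z'}/\max u_{t,Z'}$ times a coefficient in $[0,2]$. Applying (6) to these functions shows that the expectation is at least
$$\Pr[Y^*]\,m^{-k}/4-m^{-8k}-2m^{41k}m^{-100k}.$$

The two bounds give $\Pr[Y^*]\le8m^{-7k}$. The irregular $y$ add at most $(m^{41k}+1)m^{-d}$, so the total is below $m^{-6k}$. □

The conclusion provides $k+1$ lanes, whereas the core of a $k$-piece occupies at most $k$. One of these lanes is therefore available as the entry to the next block, and the lemma can be iterated.

*Proof of Proposition 1.* Choose $(x,y)\in X^h\times Y^h$ uniformly, subject to $y(x)$ being all zero. In this proof, subscripts on $x$ and $y$ refer to blocks. The pairs $(x_i,y_i)$ are independent, and each $x_i$ is uniform.

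The density of $y_i$ with respect to the uniform distribution is the product, over its tables, of twice the fraction of zeros. Its second moment is $(1+1/m)^N\le2$. So $y_i$ lies in a given set of uniform measure $\delta$ with probability at most $\sqrt{2\delta}$.

For $i\ge1$, say that $x'\in X^i$ *leads to* $c$ if $y_{\le i}(x')$ is a passage from lane $1$ to $c$ through the first $i$ blocks. For a set $\Gamma$ of $k+1$ lanes, put
$$U^i_{t,\Gamma}(x_{>i})=\min_{c\in\Gamma}\ \max\{u_t(x',x_{>i})\mid x'\text{ leads to }c\},$$
where an empty maximum is $0$. This function depends on $y$ only through $y_{\le i}$. Define
$$\theta_0=\varepsilon,\qquad\theta_i=\max_{t,\Gamma}\,U^i_{t,\Gamma}(x_{>i})\,v_t(y)\quad(i\ge1).$$
We claim that, for $0\le i<h$,
$$\Pr[\theta_{i+1}<2\theta_i]\le2m^{-k/4}.\tag{10}$$
To prove this, condition on all blocks other than block $i+1$. The later blocks have only zero bits. They contain no violated node, and the violations in block $i+1$ are those of a block standing alone.

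*The case $i=0$.* Letting the index vector of the first block vary, (3) becomes (7) with $Z=X$, $c=1$, $a=1$ and $\theta=\varepsilon$, after replacing $v_0$ by $v_0-\varepsilon$. Lemma 5 gives $\theta_1\ge2\varepsilon$ except with probability at most $\sqrt{2m^{-6k}}$.

*The case $i\ge1$.* Regard each $U^i_{t,\Gamma}$ as a function of the index vector of block $i+1$, and apply Lemma 2(b) on $X$ with $j=k$. There are at most $(S+1)w^{k+1}\le m^{k/4}$ such functions. Hence $x_{i+1}$ is covered for all of them, except with probability at most $m^{-k/4}$. We obtain at most $m^{3k}$ triples $(t,\Gamma,Z)$.

For each triple with $\lambda=\min_ZU^i_{t,\Gamma}>0$, we prepare an instance of Lemma 5.

1. Choose a lane $c\in\Gamma$ containing no node of the core of $Z$.
2. For each $\zeta\in Z$, choose $x'(\zeta)$ leading to $c$ with $u_t(x'(\zeta),\zeta,x_{>i+1})\ge\lambda$.
3. For $0\le s\le S$, put $\tilde u_s(\zeta)=u_s(x'(\zeta),\zeta,x_{>i+1})$, and then subtract $\lambda$ from $\tilde u_t$. These functions are nonnegative.
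4. Let $a(\zeta)$ count the active cells in the last row of the passage $y_{\le i}(x'(\zeta))$.

These data do not depend on $y_{i+1}$. Except with probability at most $\sqrt{2m^{3k}m^{-6k}}\le m^{-k/4}$, the vector $y_{i+1}$ avoids the exceptional sets of all these instances.

Suppose that neither exceptional event occurs and that $\theta_i>0$. Let $(t,\Gamma)$ attain $\theta_i$, and let $Z$ be a piece covering $x_{i+1}$ for this pair. Then $\theta=\lambda v_t(y)\ge\theta_i$. Since $x_{i+1}$ extends the core of $Z$, the tables $y_{i+1}$ are zero on that core.

Evaluate (3) at $(x'(\zeta),\zeta,x_{>i+1})$ for $\zeta\in Z$. The first $i$ blocks contribute $a(\zeta)$ to the cost if node $(1,c,1)$ of block $i+1$ has value $0$, and nothing otherwise. So (7) holds for the functions $\tilde u_s$ and the constant $\theta$.

Lemma 5 now gives one index $s$ and $k+1$ lanes $c'$. For each of these lanes, some $\zeta\in Z$ yields a passage from $c$ to $c'$ and satisfies $\tilde u_s(\zeta)v_s(y)\ge2\theta$. The concatenation $(x'(\zeta),\zeta)$ leads to $c'$, and $\tilde u_s$ is at most the corresponding value of $u_s$. Hence $\theta_{i+1}\ge2\theta\ge2\theta_i$, which proves (10).

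Finally, $h\le n\le2^k$, so $2hm^{-k/4}<1$. Some pair $(x,y)$ therefore has $\theta_h\ge2^h\varepsilon$. But $\theta_h$ is then the value of a single term of (3) at some point, and the cost never exceeds $hN+1\le n$. Thus $\varepsilon\le n2^{-h}$. □

## Related Work

Lifschitz and Razborov (2006) showed that equivalent propositional formulas without new atoms must have superpolynomial size, assuming $\mathrm P\not\subseteq\mathrm{NC}^1/\mathrm{poly}$. Translations based on level rankings avoid this obstacle by adding variables (Niemelä 2008; Liu, Janhunen, and Niemelä 2012; Janhunen 2023). Theorem 3 shows that added variables do not remove the corresponding obstacle for relaxations, and it needs no complexity assumption. In delete-free planning, Salvagnin and Zanella report that MIP models based on subtour and landmark constraints outperform earlier compact models.

The passage from linear programs to nonnegative factorizations is due to Yannakakis (1991). It underlies exponential lower bounds for matching (Rothvoß 2017) and for approximate constraint satisfaction (Kothari, Meka, and Raghavendra 2017; Pelleriti and Pokutta 2026). Such bounds show that the convex hull of answer sets can be hard to describe. Our lower bound concerns only the loop inequalities, each of which is certified by a single unfounded set.

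Hrubeš (2020) and de Oliveira Oliveira and Pudlák (2019) relate monotone circuits to linear programs. For a monotone function, consider the matrix that counts the coordinates in which an accepted input is $1$ and a rejected input is $0$. If the function has a small monotone circuit, subtracting a sufficiently small $\varepsilon>0$ from every entry leaves a matrix of small nonnegative rank. Part (2026) discusses lower bounds for such shifts. Proposition 1 shows how small the shift may have to be. Using the rules of item 1 and the rules for $g$ at node $(1,1,1)$, derivability of $g$ has a monotone circuit of size $O(n)$ in the switches, and (2) is a submatrix of its matrix. Nonnegative rank at most $S$ thus requires $\varepsilon\le2^{-n/(\log S)^C}$.

Two works are closest in technique. Göös et al. (2022) proved that low-degree Sherali–Adams proofs need coefficients of size $\exp(n^{\Omega(1)})$ to simulate resolution. The stages with hidden entry points in Lemma 1 follow their idea, with an explicit urn measure in place of their approximation argument. Sheshadri (2026) proved lower bounds for Lovász–Schrijver proofs and monotone circuits built from linear programs. Covering by cores, the hypercontractive estimate and the parity projection in Lemmas 2–4 all appear there. Those circuit bounds concern functions without small monotone circuits, so they do not apply to derivability. Our encoding by indices and tables follows Raz and McKenzie (1999).

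Applying these lifting tools once to the entire grid would require tables of size polynomial in $n$, which loses a constant factor in the power of $n$ in the exponent. Lemma 5 and its iteration keep the tables polylogarithmic in $S$. This is what brings the lower bound close to Theorem 2.

## Conclusion

For normal programs of length $n$, the best worst-case gap of a polynomial-size MIP translation lies between $2^{n/(\log n)^{O(1)}}$ and $2^{n\log n}$. The loss already occurs with two recursive atoms per body, and it can be avoided with one. The lower bound covers every strengthening that is fixed before the objective is chosen and stays within the size bound, including extra variables, static cuts and lift-and-project rounds.

The result is asymptotic, and our constant $C$ is very large. It concerns relaxations rather than running time, and it does not restrict solvers that generate loop inequalities in response to the objective. It shows that, in the worst case, no compact static translation can supply the bounds that such solvers obtain.

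## References

de Oliveira Oliveira, M., and Pudlák, P. 2019. Representations of monotone Boolean functions by linear programs. *ACM Trans. Comput. Theory* 11(4).

Fiorini, S.; Huynh, T.; and Weltge, S. 2021. Strengthening convex relaxations of 0/1-sets using Boolean formulas. *Math. Program.* 190. Theorem numbering as in arXiv:1711.01358.

Göös, M.; Lovett, S.; Meka, R.; Watson, T.; and Zuckerman, D. 2016. Rectangles are nonnegative juntas. *SIAM J. Comput.* 45(5).

Göös, M.; Hollender, A.; Jain, S.; Maystre, G.; Pires, W.; Robere, R.; and Tao, R. 2022. Separations in proof complexity and TFNP. arXiv:2205.02168.

Hrubeš, P. 2020. On ε-sensitive monotone computations. *Computational Complexity* 29.

Janhunen, T. 2023. Generalizing level ranking constraints for monotone and convex aggregates. arXiv:2308.15888.

Kothari, P. K.; Meka, R.; and Raghavendra, P. 2017. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proc. STOC'17*.

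Lifschitz, V., and Razborov, A. 2006. Why are there so many loop formulas? *ACM Trans. Comput. Log.* 7(2).

Lin, F., and Zhao, Y. 2004. ASSAT: Computing answer sets of a logic program by SAT solvers. *Artificial Intelligence* 157(1–2).

Liu, G.; Janhunen, T.; and Niemelä, I. 2012. Answer set programming via mixed integer programming. In *Proc. KR'12*.

Niemelä, I. 2008. Stable models and difference logic. *Annals of Math. and AI* 53(1–4).

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Part, F. 2026. Nonnegative rank bounds for the algebraic monotone calculus. arXiv:2611.01055.

Pelleriti, N., and Pokutta, S. 2026. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

Raz, R., and McKenzie, P. 1999. Separation of the monotone NC hierarchy. *Combinatorica* 19(3).

Rothvoß, T. 2017. The matching polytope has exponential extension complexity. *J. ACM* 64(6).

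Salvagnin, D., and Zanella, M. MIP formulations for delete-free AI planning. Manuscript, University of Padova.

Sheshadri, K. 2026. Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares. arXiv:2607.23471.

Wong, R. T. 1984. A dual ascent approach for Steiner tree problems on a directed graph. *Math. Program.* 28.

Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* 43(3).
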